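# Declared War Aims in All-Pay Auction Models of Military Annexation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kang and Unwin's all-pay auction model of annexation, the loser of a war keeps a fixed fraction $\alpha$ of its output. We ask what $\alpha$ would be if the countries chose it. Each country publicly commits to the share it will annex if it wins, then learns its resources and arms. We consider monotone arming strategies and assume that no country makes a claim from which it gains nothing. When arming is not limited by resources, as in the quasi-equilibria of Kang and Unwin, we find all equilibrium claims for arbitrary atomless resource distributions whose supports are bounded intervals. Countries with equal costs of force claim nothing and do not arm. Otherwise only the country with the cheaper force makes a claim, and it leaves the loser a fraction $\alpha$ larger than the ratio of the two costs. This bound is sharp. For uniform resources we give explicit parameter ranges on which this outcome remains an equilibrium, and remains the only one, once resource constraints are imposed.

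## 1. Introduction

All-pay auctions describe contests in which effort is sunk whether or not it succeeds [1, 2], and arming for war is a leading example. Hodler and Yektaş [3] studied two countries that divide privately known resources between production and arms, with the victor taking everything produced. Kang and Unwin [4] extended this to partial annexation, in which the loser keeps a fraction $\alpha$ of its output. In their model $\alpha$ is a parameter. It is natural to ask why a victor should leave anything, and what value $\alpha$ would take if the countries chose it.

We answer this by letting each country commit in advance to the share it will annex. Let $\lambda$ and $\beta$ be the ratios of the countries' military and productive potentials, labelled so that $\beta\le\lambda$. We take arming strategies to be monotone, and we assume that a country makes no claim from which it gains nothing. Disregarding resource constraints, as in [4], we prove the following for general resource distributions.

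- If $\lambda=\beta$, neither country claims anything and neither arms.
- If $\lambda\ne\beta$, Country 2 claims nothing and Country 1 leaves it a fraction $\alpha$ with $\beta/\lambda<\alpha<1$. For the uniform resources of [3, 4], this fraction is the unique root in $(\beta/\lambda,1)$ of
$$\frac2\alpha+\frac{\ln\alpha}{1-\alpha}=\frac\lambda\beta .$$

We then restore the resource constraints for uniform resources. The same claims form an equilibrium on an unbounded parameter range, and they are the only equilibrium claims when $1\le\lambda<2$ and $\lambda/2\le\beta\le\lambda$.

The idea that moderation can soften an opponent is not new. Pecorino [5] analysed Sun Tzu's advice to leave an enemy an escape route in a rent-seeking contest. Epstein and Nitzan [6] showed that lobbyists moderate their proposals, and Münster [7] showed that in an all-pay auction the proposals can coincide, so that lobbying disappears. Our result for $\lambda=\beta$ is an analogue of Münster's, with a different mechanism. Closest to our setting, Hentschel, Hodler and Yektaş [8] fix the claims at everything for one side and nothing for the other. With private military technologies, they find that the second side tends to fight harder. We know of no earlier work that determines the claims in this class of models.

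Section 2 sets out the model, and Section 3 solves the arming stage for arbitrary claims. Sections 4 and 5 find the equilibrium claims for $\lambda=\beta$ and $\lambda\neq\beta$. Section 6 imposes the resource constraints, and Section 7 discusses the results.

## 2. Declared Resource Forfeiture

Throughout, $i\in\{1,2\}$ and $j$ is the other country. As in [3, 4], Country $i$ privately learns its resource level $r_i$ and allocates $b_i$ to arms. This gives it a force, or bid, $y_i=\lambda_ib_i$ and an output $x_i=\beta_i(r_i-b_i)$. Its *wealth* is $w_i=\beta_ir_i$ and its cost of force is $c_i=\beta_i/\lambda_i$, so that $x_i=w_i-c_iy_i$. We put $\lambda=\lambda_1/\lambda_2$ and $\beta=\beta_1/\beta_2$, and label the countries so that
$$\rho:=\frac{\beta}{\lambda}=\frac{c_1}{c_2}\le1 .$$
We choose the unit of force so that $c_1c_2=1$.

We write $w_i=Q_i(u_i)$. The *ranks* $u_i$ are independent and uniform on $[0,1]$, and $Q_i:[0,1]\to[0,\infty)$ is any continuous, strictly increasing function. Uniform resources correspond to $Q_i(u)=\beta_iu$.

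Before learning their ranks, the countries simultaneously make public and binding *claims* $\theta_1,\theta_2\in[0,1]$. The payoffs are
$$W_i=\begin{cases}(1-\theta_j)x_i & y_i<y_j\\ x_i & y_i=y_j\\ x_i+\theta_ix_j & y_i>y_j .\end{cases}\tag{1}$$
The payoff function of [4] is the case $\theta_1=\theta_2=1-\alpha$. Total conquest [3] is the case $\theta_1=\theta_2=1$.

Given the claims, an *arming equilibrium* is a pair of non-decreasing functions $y_i(u)$ such that almost every rank plays a best response. We study two versions of the game.

- In the *unconstrained* game every bid $y_i\ge0$ is allowed, so a country may borrow. Following [4], we call its arming equilibria *quasi-equilibria*.
- In the *constrained* game we require $b_i\le r_i$. We consider this game only for uniform resources.

An *equilibrium* of the whole game specifies an arming equilibrium for each pair of claims, together with a Nash equilibrium of the resulting game in claims. Claims may be mixed, in which case the continuation payoffs are required to be measurable. The equilibrium has *no idle claims* if any country that claims a positive share with positive probability does strictly better than it would by claiming nothing.

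## 3. Equilibrium Strategies

If both claims are zero, nobody arms. We therefore fix claims that are not both zero, and an arming equilibrium of either game. Let $G_i$ be the distribution function of Country $i$'s bid, and put
$$H_i=1-\theta_i+\theta_iG_i,\qquad X_i(y)=Q_i(G_i(y))-c_iy,$$
$$S=\theta_2X_1+\theta_1X_2,\qquad k=\theta_2c_1+\theta_1c_2 .$$
Here $S(y)$ is the difference between winning and losing a close war at force $y$. It is the same for both countries.

With wealth $w$ and bid $y$, Country $i$ expects
$$\pi_i(w,y)=H_j(y)(w-c_iy)+\theta_iE[x_j;\,y_j<y].\tag{2}$$
For $y<z$ the right limits of this payoff satisfy
$$\pi_i(w,z+)-\pi_i(w,y+)=E[\theta_j(w-c_iz)+\theta_ix_j;\ y<y_j\le z]-c_iH_j(y)(z-y).\tag{3}$$

Since $\pi_i(w,0)\ge0$, and $\pi_i(w,y)\to-\infty$ as $y\to\infty$ uniformly over ranks, the bid distributions have bounded supports. Let $\bar y$ be the largest point of either support, and let $m=\inf\{y:G_1(y)G_2(y)>0\}$. In the constrained game $m=0$, and we call $y\in(0,\bar y]$ *tight for* $i$ if $X_i(y)=0$. In the unconstrained game no point is called tight.

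**Lemma 1.**

(a) *We have $\bar y>m$, and $G_1,G_2$ are strictly increasing on $[m,\bar y]$. They have no common atom. If $G_i$ has an atom at $z>0$ and $G_j(z)>0$, then $z$ is tight for $j$.*

(b) *For $m<y<z\le\bar y$ we have $S(z-)>0$ and*
$$c_iH_j(y)(z-y)\le\big[S(z-)+k(z-y)\big]\big(G_j(z-)-G_j(y)\big).\tag{4}$$

(c) *Almost everywhere on $(m,\bar y)$ we have $SG_j'\ge c_iH_j$. On an open subinterval with no point tight for $i$, the function $G_j$ is locally Lipschitz and equality holds almost everywhere.*

*Proof.* Suppose both countries have an atom at $y$, and choose $i$ with $\theta_i>0$. Almost every rank of $j$ in the atom has $x_j\ge0$. This is clear if $y=0$, and otherwise a rank with $x_j<0$ would gain by bidding slightly less. Since $Q_j$ is strictly increasing, $E[x_j;y_j=y]>0$. Almost every rank of $i$ in the atom can afford a slightly higher bid, and would gain by it. Hence there is no common atom.

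Call a rank *regular* if it plays a best response and does not bid at an atom of the opponent. Almost every rank is regular. If a regular rank of $i$ has wealth $w$ and bids $z$, then (3) gives, for $y<z$,
$$c_iH_j(y)(z-y)\le\big[\theta_j(w-c_iz)+\theta_iX_j(z)+k(z-y)\big]\big(G_j(z)-G_j(y)\big).\tag{5}$$
Suppose $z>0$ and $G_j(z)>0$. Letting $y\uparrow z$ shows that bids of $j$ accumulate at $z$ from below. It also shows that $\theta_j(w-c_iz)+\theta_iX_j(z)>0$, since otherwise the right side is at most $o(z-y)$.

Suppose $G_i$ has an atom at such a $z$, and consider regular ranks of $j$ whose bids increase to $z$. By (3), their gain from outbidding the atom tends to $E[\theta_iX_j(z)+\theta_jx_i;\,y_i=z]>0$. They must be unable to afford this, so $z$ is tight for $j$.

If $\bar y=m$, one country bids $m$ with probability one. For $m=0$ this gives a common atom, and for $m>0$ it gives a tight point in the unconstrained game. Thus $\bar y>m$. By (5), the two supports agree above $m$. Suppose they had a gap there with upper endpoint $z_0$. Neither country has an atom at $z_0$, since the other's bids would accumulate at $z_0$ from below. Taking regular bids $z\downarrow z_0$ in (5), with $y$ in the gap, then gives a contradiction. This proves (a).

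Letting regular bids increase to $z$ in (5) gives (4). Letting $y\uparrow z$ in (4) gives $S(z-)>0$, and the first statement of (c).

On an open interval with no point tight for $i$, the function $G_j$ is continuous by (a). Take regular bids of $i$ decreasing to a point $y$ of this interval. These ranks can afford any $z>y$ close enough to $y$, so (3) gives
$$c_iH_j(y)(z-y)\ge\big[S(y)-k(z-y)\big]\big(G_j(z)-G_j(y)\big).$$
The upper right derivative of $G_j$ is therefore at most $c_iH_j/S$ throughout the interval. This bound is locally bounded, because $S(y+)=S(y)\ge S(y-)>0$. This proves (c). ∎

We now match ranks that make equal bids, following the method of Amann and Leininger [1]; see [9] for its form in terms of ranks. Define
$$I_i(u)=\int_u^1\frac{c_i\,ds}{1-\theta_i+\theta_is}=-\frac{c_i}{\theta_i}\ln\big(1-\theta_i(1-u)\big).\tag{6}$$
Thus $I_i(u)=c_i(1-u)$ if $\theta_i=0$, and $I_i(0)=\infty$ if $\theta_i=1$. By Lemma 1(c), the derivative of $I_j(G_j)$ is at most $-1/S$ almost everywhere, with equality away from points tight for $i$. Hence, within $(m,\bar y)$,
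$$I_i(G_i)-I_j(G_j)\ \text{ is non-increasing on open intervals with no point tight for } i.\tag{7}$$
Define $P_i(u)$ by $I_j(P_i(u))=\min\{I_i(u),I_j(0)\}$, and put $h_i=1-\theta_j+\theta_jP_i$.

**Lemma 2.** *A quasi-equilibrium exists. In every quasi-equilibrium, almost every rank $u$ of Country $i$ wins with probability $P_i(u)$ and expects*
$$V_i(u)=\theta_i\int_0^{P_i(0)}Q_j(s)\,ds+h_i(0)Q_i(0)+\int_0^uh_i(s)\,dQ_i(s).\tag{8}$$
*Country $j$ stays unarmed with probability $P_i(0)$.*

*Proof.* No point is tight, so there are no atoms in $(m,\bar y]$, and (7) gives $I_1(G_1)=I_2(G_2)$ on $[m,\bar y]$. If both $G_i(m)$ were positive, some country would have an atom at $m$ contradicting Lemma 1(a). Let $G_j(m)=0$, so that $I_j(0)=I_i(G_i(m))\le I_i(0)$.

If $\theta_1=\theta_2=1$, this forces $G_i(m)=0$ as well. Otherwise it forces $\theta_j<1$. In that case $m=0$, since if $m>0$ every rank of $i$ would prefer the bid $0$ to bids near $m$. In both cases the stated probabilities follow from the matching.

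The function $w\mapsto\sup_y\pi_i(w,y)$ is convex. By (2), it has subgradient $h_i(u)$ at $Q_i(u)$ for every regular $u$. Since $h_i$ is continuous and regular ranks are dense, its derivative at $Q_i(u)$ is $h_i(u)$ throughout. As $u\to0$ the payoff tends to $\pi_i(Q_i(0),m+)$, which equals the first two terms of (8).

For existence, put $T=\min_iI_i(0)$ and
$$\Omega(t)=\theta_2Q_1(I_1^{-1}(t))+\theta_1Q_2(I_2^{-1}(t)),\qquad Y(t)=\int_t^Te^{-k(s-t)}\Omega(s)\,ds .$$
Let rank $u$ of Country $i$ bid $Y(I_i(u))$ if $I_i(u)<T$, and $0$ otherwise. Since $\Omega$ is non-negative and strictly decreasing, $-Y'=\Omega-kY=S>0$. It follows that $SG_j'=c_iH_j$, and therefore
$$\partial_y\pi_i(w,y)=\theta_jG_j'(y)\big(w-Q_i(G_i(y))\big)\qquad\text{on }(m,\bar y).$$
Bids above $\bar y$ do worse than $\bar y$. Bids in $[0,m]$ yield at most $\pi_i(w,m+)$, and the bid $0$ attains this value when the opponent has no atom. The sign of the derivative now shows that almost every rank plays a best response. ∎

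Formula (8) also holds when both claims are zero. For equal claims, uniform resources and $\lambda=\beta$, the strategies above are those of Theorem 1 of [4]. For a common $\alpha\in(0,1)$ and $\lambda\ne\beta$, Country 2 stays unarmed with probability $(\alpha^\rho-\alpha)/(1-\alpha)$. The approximate strategies of [4] do not allow for this, and we do not use them.

We turn to the choice of claims. Let $U_i^0(\theta_j)$ be the mean of (8) over $u$ when $\theta_i=0$. Let $\bar U_i(\theta_1,\theta_2)$ be the supremum of Country $i$'s expected payoff over the arming equilibria of the game under consideration. Put
$$\mathcal R_0=\{(\theta_1,\theta_2):I_1(0)\le I_2(0)\}.$$
We shall need three properties.

- **(A)** A country that claims nothing expects $U_i^0(\theta_j)$ in every arming equilibrium.
- **(B)** Each $\bar U_i$ is upper semicontinuous.
- **(C)** There is a set $\mathcal R\supseteq\mathcal R_0$, closed under lowering $\theta_1$ and under raising $\theta_2$, such that $\bar U_2\le U_2^0$ on $\mathcal R$ and $\bar U_1\le U_1^0$ off $\mathcal R$.

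**Lemma 3.** *If* (A)–(C) *hold, Country 2 claims nothing in every equilibrium with no idle claims. They hold in the unconstrained game with $\mathcal R=\mathcal R_0$. In that game, at least one country claims nothing in every equilibrium, even if idle claims are allowed.*

*Proof.* Let $\bar\theta_i$ be the top of the support of Country $i$'s claim. Claims that earn the equilibrium payoff approach or equal $\bar\theta_i$. By (B) and Fatou's lemma, that payoff is at most the mean of $\bar U_i$ with $\theta_i=\bar\theta_i$ and $\theta_j$ drawn as in equilibrium.

Suppose $(\bar\theta_1,\bar\theta_2)\notin\mathcal R$. Then $(\bar\theta_1,\theta_2)\notin\mathcal R$ for all $\theta_2\le\bar\theta_2$. By (A) and (C), Country 1 does no better than by claiming nothing, so $\bar\theta_1=0$. But then $I_1(0)=c_1\le c_2\le I_2(0)$, a contradiction. Hence $(\theta_1,\bar\theta_2)\in\mathcal R$ for all $\theta_1\le\bar\theta_1$. Country 2 then does no better than by claiming nothing, so $\bar\theta_2=0$.

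In the unconstrained game, (A) follows from Lemma 2. For $u>0$, the probability $P_i(u)$ is continuous in the claims, so $P_i(0)=\inf_{u>0}P_i(u)$ is upper semicontinuous. With (8), this gives (B).

For $u<1$, the quantity $I_i(u)$ is strictly increasing in $\theta_i$. Thus $\mathcal R_0$ has the closure properties in (C). Moreover, $P_i(u)$ is non-increasing in Country $i$'s own claim. If $I_i(0)\ge I_j(0)$, then $P_i(0)=0$ and the first term of (8) vanishes, so every rank of $i$ does at least as well with $\theta_i=0$. This is (C).

If also $\theta_1\theta_2>0$, the improvement is strict for ranks near $1$. So if $\bar\theta_1\bar\theta_2>0$, one country does strictly better by claiming nothing. ∎

It remains to see what Country 1 can gain against an opponent that claims nothing. For claims $(\theta,0)$, eq. (8) reads $V_1(u)=Q_1(u)+\Pi(\theta)$, where
$$\Pi(\theta)=\theta\int_0^{\max\{p(\theta),0\}}Q_2(s)\,ds,\qquad p(\theta)=1+\rho\,\frac{\ln(1-\theta)}{\theta}=1-\rho\sum_{l\ge0}\frac{\theta^l}{l+1}.\tag{9}$$

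## 4. War aims for the case $\lambda=\beta$

In this case the countries have equal costs of force, although one may be far richer than the other.

**Theorem 1.** *Let $\lambda=\beta$. For all $Q_1$ and $Q_2$, the unconstrained game has an equilibrium with no idle claims. In every such equilibrium $\theta_1=\theta_2=0$ and neither country arms.*

*Proof.* Since $\rho=1$, we have $p\le0$ and $\Pi\equiv0$. The same holds with the countries exchanged, so $(0,0)$ is an equilibrium. Conversely, Lemma 3 gives $\theta_2=0$, and any claim by Country 1 is then idle. ∎

By (6), the country with the larger claim loses whenever the ranks are equal, and it stays unarmed with positive probability. Each side therefore prefers to be the more moderate one, and the claims unravel to zero.

## 5. War aims for the case $\lambda\neq\beta$

Now $\rho<1$, and Country 1 can make a positive claim while remaining the stronger side.

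**Theorem 2.** *Let $\beta<\lambda$. For all $Q_1$ and $Q_2$, the equilibria of the unconstrained game with no idle claims are exactly those in which Country 2 claims nothing and Country 1 chooses among the maximizers of $\Pi$. Every maximizer $\theta^*$ leaves the loser a fraction $\alpha=1-\theta^*$ with*
$$\frac\beta\lambda<\alpha<1 ,$$
*and Country 2 then stays unarmed with probability $p(\theta^*)>0$.*

*Proof.* The function $\Pi$ is continuous on $[0,1]$, vanishes at $0$ and $1$, and is positive for small $\theta>0$. So maximizers exist, are interior, and have $p>0$.

Where $p>0$, write $\Pi(\theta)=f(\theta)M(p(\theta))$ with
$$f(\theta)=\theta p(\theta)=\theta+\rho\ln(1-\theta),\qquad M(p)=\frac1p\int_0^pQ_2(s)\,ds .$$
We have $p'<0$ and $M'(p)=(Q_2(p)-M(p))/p>0$. Hence $\Pi'=0$ requires $f'(\theta)=1-\rho/(1-\theta)>0$, that is, $\alpha>\rho$.

By Lemma 3, every equilibrium with no idle claims has the stated form. Conversely, if $\theta_1<1-\rho$ then $I_1(0)\le c_1/(1-\theta_1)<c_2\le I_2(0)$ for every $\theta_2$. By (C), claiming nothing is then a best response for Country 2. Country 1's claim is not idle, because $\Pi(\theta^*)>0$. ∎

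The equilibrium claim depends neither on the wealth of Country 1 nor on the scale of the wealth of Country 2.

**Corollary 1.** *If $Q_2(u)=\beta_2u^n$ with $n>0$, the maximizer is unique, and $\alpha$ is the only root in $(\beta/\lambda,1)$ of*
$$\frac{n+1}{\alpha}+\frac{n\ln\alpha}{1-\alpha}=\frac\lambda\beta .\tag{10}$$
*Every value in $(\beta/\lambda,1)$ occurs for some $n$. As $n\to0$, so that the uncertainty about Country 2 vanishes, $\alpha\to\beta/\lambda$.*

*Proof.* Where $p>0$, which includes all $\theta\le1-\rho$, the gain $\Pi$ is proportional to $\theta p^{n+1}$. By (9), $p$ is concave, so $\ln\Pi$ is strictly concave. The first-order condition is $(n+1)f'=np$, which is (10). It can be rewritten as
$$\frac1\rho-\frac1\alpha=n\left(\frac1\alpha+\frac{\ln\alpha}{1-\alpha}\right).$$
For $\rho<\alpha<1$ the bracket lies in $(0,1/\rho)$. The last two statements follow. ∎

For example, take uniform resources ($n=1$) and $\lambda=2\beta$. Country 1 claims about $39\%$ of its opponent's output, and Country 2 offers no resistance with probability about $0.37$.

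**Corollary 2.** *In the equilibria of Theorems 1 and 2, almost every rank of both countries is strictly better off than in a quasi-equilibrium under total conquest.*

*Proof.* For claims $(1,1)$, eq. (8) gives $V_i(u)=\int_0^us^{c_i/c_j}dQ_i(s)$, which is less than $Q_i(u)$ for $u>0$. In equilibrium Country 1 earns at least $Q_1(u)$. For Country 2 we have $h_2(s)\ge e^{-\theta_1(1-s)/\rho}>s^{1/\rho}$ when $s<1$. ∎

## 6. War aims under resource constraints

We now take $Q_i(u)=\beta_iu$ and impose $b_i\le r_i$. The constraints can bind after some claims, and they can then raise a country's payoff by limiting which of its ranks can imitate others. Let $\theta^*$ be the claim of Corollary 1 with $n=1$, and let $\theta^*=0$ if $\lambda=\beta$. Put
$$\mu=\frac{1+\lambda}{\rho}\,e^{1-1/\rho}.\tag{11}$$

**Theorem 3.** *Consider the constrained game with uniform resources.*

(i) *If $\lambda\ge1$ and $\mu>1$, then $(\theta^*,0)$ are the claims of an equilibrium with no idle claims.*

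(ii) *If $1\le\lambda<2$ and $\tfrac12\le\beta/\lambda\le1$, then $\mu>1$, and every equilibrium with no idle claims, pure or mixed, has claims $(\theta^*,0)$.*

When $\lambda=\beta$ we may label the countries so that $\lambda\ge1$, and then $\mu=1+\lambda$. Peace is therefore an equilibrium for every $\lambda=\beta$. For $\frac12<\lambda=\beta<2$ it is the only equilibrium outcome with no idle claims.

The proof needs three lemmas. The first uses the following theorem of Reny [10, Corollary 3.3]. Consider a game with non-empty compact convex strategy sets and bounded payoffs, each quasi-concave in the player's own strategy. It has a pure Nash equilibrium if the sum of the payoffs is continuous and the game is *payoff secure*. The latter means that, at every profile and for every $\varepsilon>0$, each player has a strategy that earns at least its current payoff minus $\varepsilon$ against all nearby strategies of the opponent.

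**Lemma 4.** *The constrained game has an arming equilibrium for all claims, and* (B) *holds.*

*Proof.* Identify a monotone strategy with its bid distribution, which satisfies $G_i(y)\ge y/\lambda_i$ on $[0,\lambda_i]$. These distributions form a convex, weakly compact set. Let $U_i(G_1,G_2;\theta)$ be the expected payoff.

Any feasible randomized strategy can be replaced by the monotone strategy with the same bid distribution. By the rearrangement inequality this does not lower the payoff, since $w$ enters (2) only through $H_j(y)w$. Hence $U_i$ is concave in $G_i$, and the Nash equilibria in monotone strategies are exactly the arming equilibria.

Weak convergence of $G_i$ is almost everywhere convergence of $y_i(u)$. Thus $U_1+U_2=E[x_1+x_2]$ is continuous. Likewise, for a fixed atomless $G_i$, the payoff $U_i$ is continuous in $(G_j,\theta)$.

Now replace the bid $y$ of rank $u$ by $y+\delta\xi(\lambda_iu-y)$, where $\xi$ is independent and uniform on $[0,1]$. The new bid distribution is atomless. As $\delta\to0$, the only remaining effect is that ties become wins. So $\sup_{G_i}U_i$ can be approached with atomless $G_i$. The game is therefore payoff secure, and Reny's theorem applies.

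Finally, let $\theta^n\to\theta$, and let $G^n\to G$ be corresponding arming equilibria. Deviations to atomless strategies give
$$\liminf U_i(G^n;\theta^n)\ge\sup_{\tilde G_i}U_i(\tilde G_i,G_j;\theta)\ge U_i(G;\theta).$$
Since the sum of the payoffs is continuous, both payoffs converge and $G$ is an arming equilibrium. With compactness, this gives (B). ∎

Fix an arming equilibrium for claims that are not both zero. Put $\eta_i(u)=H_j(y_i(u))$. Let $z_i$ be the supremum of $0$ and the points below $\bar y$ that are tight for $i$. Define
$$D=\{(g_1,g_2)\in(0,1]^2:\ \theta_1g_2\ge\lambda(1-\theta_1+2\theta_1g_1)\}.$$
This set is empty if $\theta_1=0$, and all its points satisfy $g_2\ge2\lambda g_1$.

**Lemma 5.**

(a) *The sets of points tight for 1 and tight for 2 are disjoint and closed in $(0,\bar y]$. If $z$ is tight for $i$, then $G_i$ is continuous at $z$ and*
$$S(z-)\ge\lambda_ic_jH_i(z).\tag{12}$$
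*For $i=1$ this says $(G_1(z),G_2(z-))\in D$. For $i=2$ it implies $\theta_2>0$ and $\lambda G_1(z-)\ge2G_2(z)$.*

(b) *Almost every rank $u$ of Country $i$ expects at most*
$$\tfrac12\theta_i\beta_jG_j(z_i)^2+\beta_i\int_0^u\eta_i(s)\,ds,\tag{13}$$
*with equality if $z_i=0$. If no point is tight, the payoffs are given by* (8).

*Proof.* Feasibility gives $X_i(z)\ge X_i(z-)\ge0$. If $X_i(z-)=0$, then $X_j(z-)>0$ by Lemma 1(b). Thus $z$ is not tight for $j$, so $G_i$ is continuous at $z$, and $z$ is tight for $i$. Together with right continuity, this gives disjointness and closedness. It also shows that a positive rank has zero output only if its bid is tight for its country.

If $z$ is tight for $i$, then $G_i(z)-G_i(y)\le(z-y)/\lambda_i$ for $y<z$. Inserting this in (4), with the countries exchanged, gives (12). The explicit forms follow from $z=\lambda_iG_i(z)$ and $S(z-)=\theta_i\beta_j(G_j(z-)-z/\lambda_j)$.

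For (b), the function $y_i$ is continuous on $[0,1)$ by Lemma 1(a). Let $v$ denote the payoff of regular ranks, and fix a regular $u\in(0,1)$. Let $u_0\le u$ be the largest rank with zero output, possibly $0$. Then $y_i(u_0)\le z_i$. In $(u_0,u]$, nearby regular ranks $s<s'$ can afford each other's bids, so
$$\beta_i\eta_i(s)(s'-s)\le v(s')-v(s)\le\beta_i\eta_i(s')(s'-s).$$
Hence $v(u)=v(u_0+)+\beta_i\int_{u_0}^u\eta_i$. Since own output vanishes at $u_0$,
$$v(u_0+)\le\theta_iE[x_j;\,y_j\le z_i]\le\tfrac12\theta_i\beta_jG_j(z_i)^2 .$$
The same bound holds for $v(u)$ if $u=u_0$. If $z_i=0$, then $u_0=0$, and both inequalities are equalities because there is no common atom at $0$. If no point is tight, (7) gives the matching of Lemma 2, and (13) becomes (8). ∎

Write $h_2^0(u)=\max\{1-\theta_1,\,e^{-\theta_1(1-u)/\rho}\}$ for the function $h_2$ at $\theta_2=0$. Then $U_2^0=\beta_2\int_0^1(1-u)h_2^0(u)\,du$.

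**Lemma 6.** *Let $\lambda\ge1$ and $\mu>1$.*

(a) *We have $I_1(G_1)\ge c_2(1-G_2)$ on $(0,\bar y]$, and $\eta_2\le h_2^0$ almost everywhere.*

(b) *If $(G_1(z),G_2(z-))\in D$, then $\mu\eta_2(u)\le h_2^0(u)$ for almost every $u$ with $0<y_2(u)\le z$.*

(c) *If $\theta_2=0$, no point is tight.*

*Proof.* Put $Z=I_1(G_1)-c_2(1-G_2)$, so that
$$e^{\theta_1Z/c_1}=e^{-\theta_1(1-G_2)/\rho}/H_1 .\tag{14}$$
Let $(g_1,g_2)\in D$ and $H=1-\theta_1+\theta_1g_1$. Since $\lambda\ge1$ and $H\ge1-\theta_1$,
$$\theta_1(1-g_2)\le1-2\lambda H+(\lambda-1)(1-\theta_1)\le1-(1+\lambda)H .$$
The inequality $e^t\ge et$, applied to $t=(1+\lambda)H/\rho$, now gives $e^{-\theta_1(1-g_2)/\rho}\ge\mu H$. So (14) and its left limit are at least $\mu$ at any $z$ as in (b). This includes every point tight for 1.

Since $I_2(g)-c_2(1-g)$ is non-increasing in $g$, (7) shows that $Z$ is non-increasing on open intervals with no point tight for 1. The point $\bar y$ is not tight for 1, because $g_1\le\frac12$ on $D$. Thus $G_2(\bar y-)=1$ and $Z(\bar y-)\ge0$.

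Starting from any $y$, move right to the next point that is tight for 1, or to $\bar y$. This shows that $Z(y)\ge0$. In the same way, (14) is at least $\mu$ on $(0,z]$ in the situation of (b).

A regular rank $u$ of Country 2 with bid $y>0$ has $u\ge G_2(y-)$ and $\eta_2(u)=H_1(y-)$. A regular rank with bid $0$ has $\eta_2(u)=1-\theta_1$. Parts (a) and (b) now follow from (14).

If $\theta_2=0$, no point is tight for 2. If some point were tight for 1, then (7) would give $Z=0$ at and above the largest such point. This contradicts $\mu>1$. ∎

*Proof of Theorem 3(i).* Select any arming equilibria. By Lemmas 6(c) and 5(b), the payoffs after claims $(\theta_1,0)$ are given by (8). So $\theta^*$ is a best response to $0$, and it is not idle.

Now let $\theta_1=\theta^*\le1-\rho$ and $\theta_2>0$. Then $I_1(g)\le c_2(1-g)$, so Lemma 6(a) gives $G_1\le G_2$. Since there is no common atom, $G_1(0)=0$.

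We claim that $z_2=0$. Suppose $z<\bar y$ is tight for 2. Lemma 5(a) and $G_1\le G_2$ force $\lambda\ge2$. Put $\Delta=S-\lambda_2c_1H_2$, so that $\Delta(z)\ge0$ by (12). No point near $z$ is tight for 1, so $G_2$ is Lipschitz there, with $G_2'=c_1H_2/S$. If $\Delta>0$ immediately to the right of $z$, then $G_2'<1/\lambda_2$ there, which makes $X_2$ negative. This is infeasible, and so in particular $\Delta(z)=0$.

At $z$, the right derivative of $G_2$ is therefore $1/\lambda_2$, and that of $X_2$ is $0$. By Lemma 1(c), the lower right derivative of $G_1$ is at least $c_2H_1/S=H_1/(\rho\lambda_2H_2)$. Hence the lower right derivative of $\Delta$ is at least
$$\theta_2c_1\left(\frac{\lambda H_1}{\rho H_2}-2\right).$$
This is positive, since $\lambda\ge2$, $H_1\ge\rho$ and $H_2<1$. So $\Delta>0$ immediately to the right of $z$, a contradiction.

By (13) and Lemma 6(a), almost every rank $u$ of Country 2 expects at most $\beta_2\int_0^uh_2^0$. This is what it gets by claiming nothing. ∎

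*Proof of Theorem 3(ii).* We first show that
$$\mu>1+\tfrac67\rho .\tag{15}$$
With $t=1/\rho\in[1,2]$ we have $\mu\ge2te^{1-t}$, which is concave on $[1,2]$, while $1+6/(7t)$ is convex. It is enough to check the endpoints, where $2>13/7$ and $4/e>10/7$.

We now verify (A) and (C). Let $C=\{(g_1,g_2)\in(0,1]^2:I_1(g_1)=I_2(g_2)\}$ be the unconstrained matching curve. Let $\mathcal R$ consist of $\mathcal R_0$ and all claims for which $C$ meets $D$.

**Step 1: $\mathcal R$ is closed under raising $\theta_2$ and lowering $\theta_1$.** This holds for $\mathcal R_0$, so let $(g_1,g_2)\in C\cap D$. Raising $\theta_2$ raises the rank matched to $g_1$, so the pair stays in $D$.

Next replace $\theta_1$ by $\theta_1/t$, where $1<t\le1/(1-g_1)$, and put $g_1'=1-t(1-g_1)$. By (6), the new value of $I_1$ at $g_1'$ is $t$ times the old value at $g_1$. Since $I_2$ is convex with $I_2(1)=0$, and since $g_2>g_1$, the rank matched to $g_1'$ satisfies $g_2'\ge1-t(1-g_2)>0$. The inequality defining $D$ can be written
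$$2\lambda\theta_1(1-g_1)-\theta_1(1-g_2)\ge\lambda+(\lambda-1)\theta_1 .$$
The replacement does not lower the left side or raise the right side. So $C$ still meets $D$ while $g_1'>0$. When $g_1'=0$ the claims lie in $\mathcal R_0$, and they remain there for all smaller $\theta_1$.

**Step 2: the set where $G_1>G_2$ is an initial interval.** Since $1\le\lambda<2$, Lemma 5(a) shows that $G_1-G_2$ and its left limit are negative at points tight for 1. They are positive at points tight for 2. On $(0,\bar y]$, jumps occur only at tight points. Thus $G_1-G_2$ changes sign only through zeros, and near each zero, including $\bar y$, it is continuously differentiable with
$$(G_1-G_2)'=c_2(H_1-\rho H_2)/S .$$

Consider the affine function $\ell(g)=1-\theta_1+\theta_1g-\rho(1-\theta_2+\theta_2g)$, which has $\ell(1)\ge0$. Let $(a,b)$ be a component of $\{y>0:G_1>G_2\}$. At points of $(a,b)$ arbitrarily close to $b$ the derivative is negative, and there $\ell(G_2)\le H_1-\rho H_2<0$. Hence $\ell<0$ on $[0,G_2(b))$. If $a>0$, the derivative at $a$ is non-negative, so $\ell(G_2(a))\ge0$, a contradiction.

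The set is therefore an interval $(0,y_d)$, with $y_d=0$ if it is empty. Points tight for 2 lie below $y_d$, and points tight for 1 lie above it. Since there is no common atom at $0$, there are two cases.

- If $y_d=0$, then $G_1(0)=0$.
- If $y_d>0$, then $G_2(0)=0$ and $\ell<0$ on $[0,d)$, where $d=G_1(y_d)=G_2(y_d)$.

If $\theta_1=0$, then $D$ is empty and $\ell\ge0$, so no point is tight. With Lemmas 6(c) and 5(b), this proves (A).

**Step 3: $\bar U_1\le U_1^0$ off $\mathcal R$.** If some point is tight for 1, then no point above the largest one is tight for either country. At that point $(G_1,G_2)\in C\cap D$, by (7). So off $\mathcal R$ no point is tight for 1, and $(G_1,G_2)$ follows $C$ above $y_d$.

If $y_d=0$, this gives $I_1(0)=I_2(G_2(0))\le I_2(0)$, which is excluded. Hence $y_d>0$ and $G_2(0)=0$, and the first term of (13) vanishes for Country 1.

Rank $u$ of Country 1 wins with probability $P_1(u)$ if it bids above $y_d$, and with probability at most $u$ otherwise. Both numbers are at most the value of $P_1(u)$ at $\theta_1=0$; for the second, note that $c_1(1-u)\le I_2(u)$. Comparing (13) with (8) gives $\bar U_1\le U_1^0$.

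**Step 4: $\bar U_2\le U_2^0$ on $\mathcal R$.** If $y_d=0$, then $z_2=0$ and $G_1(0)=0$, and the assertion follows from (13) and Lemma 6(a).

Let $y_d>0$. We first find $z>y_d$ with $(G_1(z),G_2(z-))\in D$. Any point tight for 1 will do. If there is none, then $(G_1,G_2)$ traces all of $C$ from $(d,d)$ to $(1,1)$. Since $\ell<0$ on $[0,d)$, we have $\theta_2<1$ and $I_1>I_2$ on $[0,d)$. Thus the claims are not in $\mathcal R_0$, so $C$ meets $D$. The part of $C$ below $(d,d)$ has $g_1>g_2$ and misses $D$, so the intersection lies on the traced part, as required.

Put $L=2\lambda d$, so that $L\le G_2(z-)\le1$. A rank $u\in(0,L)$ of Country 2 bids in $(0,z]$. By Step 2, it has $\eta_2(u)\ge G_1(y_2(u))\ge\min\{u,d\}$. Lemma 6(a) and (b) give
$$\begin{aligned}\int_0^1(1-u)(h_2^0-\eta_2)\,du&\ge(\mu-1)\int_0^L\Big(1-\frac uL\Big)\min\{u,d\}\,du\\&=(\mu-1)\,d^2\Big(\lambda-\frac12+\frac1{12\lambda}\Big)\ \ge\ \frac7{12}(\mu-1)\lambda d^2 .\end{aligned}$$
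The last step is equivalent to $(5\lambda-1)(\lambda-1)\ge0$. Since $z_2\le y_d$, the first term of (13) is at most $\frac12\beta_1d^2=\frac12\beta_2\lambda\rho d^2$. So $U_2^0$ exceeds the expected payoff of Country 2 by at least
$$\beta_2\lambda d^2\Big(\frac7{12}(\mu-1)-\frac\rho2\Big),$$
which is positive by (15). This proves (C).

Property (B) is Lemma 4. By Lemma 3, Country 2 claims nothing. Country 1 then gains $\Pi(\theta_1)$, so Corollary 1 gives $\theta_1=\theta^*$ if $\rho<1$. If $\rho=1$, every positive claim is idle, so $\theta_1=0$. ∎

## 7. Discussion

We have let the countries choose the forfeiture fraction of [4]. In the unconstrained game, and in the constrained game on the range of Theorem 3(ii), equilibria with no idle claims have a simple form. There is at most one aggressor, it has the comparative advantage in force, and its aims are limited. Relative wealth does not decide who the aggressor is, which echoes the paradox of power of Hirshleifer [11] and Skaperdas [12].

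In the lobbying models of [6, 7], moderation works by changing the relative stakes of the two sides. Here the stake $S$ is always common to both, and a claim acts on the opponent's cost of arming instead. By (2), a unit of force costs Country $i$ only $c_iH_j$, because part of the output it gives up would have been annexed anyway. A larger claim thus pays for more of the enemy's arms. This dependence of the prize on the bids is a spillover of the kind studied under complete information by Betto and Thomas [2]. If arms were paid for out of funds that cannot be annexed, the unconstrained game with claims $(\theta,0)$ would scale linearly in $\theta$, and an aggressor with anything to gain would claim everything.

Commitment is essential, since after the war a victor would like all of the loser's output. The timing matters less. The comparisons that support $(\theta^*,0)$ hold rank by rank, so a country would not wish to revise its claim after learning its resources, provided the opponent drew no inference from the revision.

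We have not treated non-monotone arming strategies, nor the constrained game for non-uniform resources or outside the ranges of Theorem 3. The case $\beta<\lambda<1$, in which the efficient country may be too small to back its claim, seems the most interesting of these. It would also be natural to include the loss to third parties proposed in [4] for trade wars, under which the two countries no longer have a common stake.

## References

[1] E. Amann and W. Leininger, *Asymmetric all-pay auctions with incomplete information: the two-player case*, Games and Economic Behavior 14 (1996), 1–18.

[2] M. Betto and M. W. Thomas, *Asymmetric all-pay auctions with spillovers*, Theoretical Economics 19 (2024), 169–206.

[3] R. Hodler and H. Yektaş, *All-pay war*, Games and Economic Behavior 74 (2012), 526–540.

[4] B. Kang and J. Unwin, *All-pay auctions as models for trade wars and military annexation*, arXiv:2002.03492. Published in 2022 as *All-pay auctions as models for military annexation*, doi:10.1007/s12076-022-00306-8. We refer to the arXiv version.

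[5] P. Pecorino, *Bridge burning and escape routes*, working paper, University of Alabama (2018).

[6] G. S. Epstein and S. Nitzan, *Strategic restraint in contests*, European Economic Review 48 (2004), 201–210.

[7] J. Münster, *Lobbying contests with endogenous policy proposals*, Economics & Politics 18 (2006), 389–397.

[8] F. Hentschel, R. Hodler and H. Yektaş, *Wars of conquest and independence*, University of St. Gallen Discussion Paper 2015-16.

[9] Y. Ding, *An explicit solution for the two-bidder all-pay auction with arbitrary type distributions*, arXiv:2609.14041.

[10] P. J. Reny, *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica 67 (1999), 1029–1056.

[11] J. Hirshleifer, *The paradox of power*, Economics & Politics 3 (1991), 177–200.

[12] S. Skaperdas, *Cooperation, conflict, and power in the absence of property rights*, American Economic Review 82 (1992), 720–739.
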